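# Order Parameters for Road Tracking by Induction: When Does the Clutter Win?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuille, Coughlan, Wu and Zhu (2001) showed that a road can be picked out from a tree of distractor paths exactly when an order parameter $K$ is positive. We give a short proof of this theorem. A single induction, whose step is Jensen's inequality, compares the best distractor directly with the road. It needs no large deviation theory, embedded branching process, second moment computation or constraint on the shape of paths. All values of $K$ are treated together: the expected loss tends to $0$, $1/2$ or $1$ according as $K$ is positive, zero or negative. We deduce the corresponding result for approximate priors. We also give an elementary proof of the same authors' theorem on the expected number of distractors for non-factorizable models.

**Keywords:** Bayesian inference, curve detection, order parameters, branching random walk

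## 1. Introduction

How strong must the evidence for a curve be if the curve is to stand out from clutter? Consider tracking a road of $N$ segments, with $Q$ choices at each step. Any one false path is unlikely to resemble the road, but there are $Q^N$ of them. Yuille, Coughlan, Wu and Zhu (2001), henceforth YCWZ, studied this competition in the model of Geman and Jedynak (1996). Their central result (YCWZ, Theorem 4) is that the probability of choosing a false path tends to zero if and only if

$$K=D(P_{\rm on}\|P_{\rm off})+D(P_{\Delta G}\|U)-\log Q>0. \tag{1}$$

Sufficiency follows from a union bound. The difficulty is necessity. False paths share segments, so the expected number of convincing ones can be large even when there are usually none.

YCWZ use Sanov's theorem to find a critical reward $\gamma^*$. They extend a theorem of Karp and Pearl (1983) to show that the best distractor attains $\gamma^*$, and then compare $\gamma^*$ with the mean reward of the road. The details are deferred to a technical report. The middle step is an instance of the law of large numbers for the maximum of a branching random walk (Hammersley, 1974; Kingman, 1975; Biggins, 1976). Its usual proofs construct an embedded branching process or estimate the second moment of a constrained count of paths; see Shi (2011) and Zeitouni (2020). One can also change measure along a distinguished path (Lyons, 1997). Arias-Castro et al. (2008) treat the related problem of testing whether any road is present.

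A law of large numbers cannot decide the case $K=0$, which the theorem includes. There one must locate the best total reward to within $o(\sqrt N)$. This accuracy is supplied by McDiarmid (1995) and by the sharper results of Addario-Berry and Reed (2009). Those results have simplified proofs by Aïdékon and Shi (2010) and Mallein (2016). These arguments all count paths which respect a barrier.

Our proof never locates the best distractor. We show that, below a natural ceiling, the tree exceeds any given reward at least as often as the road does, up to a factor $O(N^2)$. This is Theorem 2, and its inductive proof is the step we believe to be new. The factor $N^2$ is then removed by looking at many subtrees, a standard device. The resulting argument is about a page long, and the central limit theorem is the only limit theorem it uses. It does not recover the finer asymptotics of the works just cited.

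Section 2 sets up the decision problem. Section 3 proves the main theorem and draws its consequences for approximate priors. Section 4 proves the principal result of YCWZ on non-factorizable models by a separate argument. Our Theorems 4 and 5 are numbered to match theirs. Appendix A deals with distributions that have zeros.

## 2. Target in Clutter

### 2.1. Rewards and Scores

Each segment has a *label* $a=(t,y)$, consisting of one of $Q\ge2$ moves $t$ and one of finitely many filter responses $y$. The distributions on and off the road are

$$P_A(a)=P_{\Delta G}(t)P_{\rm on}(y),\qquad P_B(a)=U(t)P_{\rm off}(y),$$

where $U$ is uniform. We use the same symbols for the product distributions on sequences $\mathbf z=(z_1,\dots,z_n)$ of labels. Until Appendix A we assume that $P_A$ and $P_B$ are distinct and strictly positive, so that all rewards are finite. Logarithms are natural.

Define the *score* of a label and of a sequence by

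$$X(a)=\log\frac{P_A(a)}{Q\,P_B(a)},\qquad S(\mathbf z)=\sum_{i=1}^nX(z_i).$$

Thus

$$Q^nP_B(\mathbf z)\,e^{S(\mathbf z)}=P_A(\mathbf z). \tag{2}$$

The reward of YCWZ is $r(\mathbf z)=S(\mathbf z)/n+\log Q$, so scores and rewards rank paths in the same order.

The labels on the road are independent samples from $P_A$. Let $S_n$ be the score of its first $n$ segments. Under $P_A$ the mean of $X$ is exactly $K$, and its variance $\sigma^2$ is positive. With $\Phi$ the standard normal distribution function, the central limit theorem gives

$$\sup_x\left|\Pr(S_N\le x)-\Phi\!\left(\frac{x-NK}{\sigma\sqrt N}\right)\right|\to0. \tag{3}$$

### 2.2. The Expected Loss

Let $Y_N$ be the largest score of a distractor path of length $N$. We select the path of highest reward, and pay one unit if it is not the road. The expected loss $R^*$ satisfies

$$\Pr(S_N<Y_N)\le R^*\le\Pr(S_N\le Y_N).$$

The left side is the definition of $R^*$ in Eq. (9) of YCWZ. We estimate both sides, so ties may be broken in any way.

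## 3. Road Tracking

### 3.1. The Tree of Distractors

As in YCWZ, the distractors are the paths from the root of a $Q$-nary tree which is independent of the road. The segments of the tree have independent labels. The $j$th segment leaving each node has label distribution $P_j$, where

$$P_1+\dots+P_Q=Q\,P_B.$$

This covers both readings of the model. Either every label is sampled from $P_B$, or the $j$th segment always makes the $j$th move and only its filter response is random.

We study the tail probability

$$u_n(x)=\Pr(Y_n>x),\qquad Y_0=0,$$

by means of the linear, order-preserving operator

$$(Tg)(x)=Q\sum_aP_B(a)\,g\big(x-X(a)\big).$$

### 3.2. Analysis of the Model by Induction

We first record what happens at the root.

**Theorem 1.** *For $n\ge1$,*

$$(1-u_n)\,Tu_{n-1}\le u_n\le Tu_{n-1}. \tag{4}$$

*In particular, $u_n(x)\le e^{-x}$.*

**Proof:** Let $p_j$ be the probability that some path through the $j$th segment at the root scores more than $x$. These $Q$ events are independent, their union has probability $u_n(x)$, and $\sum_jp_j=Tu_{n-1}(x)$. The probability that exactly one occurs is at most $u_n(x)$, so

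$$(1-u_n(x))\sum_jp_j\le\sum_jp_j\prod_{i\ne j}(1-p_i)\le u_n(x)\le\sum_jp_j.$$

For the last assertion, $u_0(x)\le e^{-x}$, and $T$ fixes the function $e^{-x}$ by Eq. (2). □

Next comes the comparison between tree and road. By Eq. (2), counting distractors with weight $e^{S}$ reproduces the distribution of the road. We replace the exponential by its tangent line at positive scores. The new weight grows so slowly that omitting one segment from it costs, on average, a factor of at most $n/(n-1)$. This is what allows an induction.

**Theorem 2.** *Let $C=\max_aP_A(a)/P_B(a)\ge1$. For all $n\ge1$ and all $x$,*

$$\Pr(x<S_n\le0)\le Cn^2\,u_n(x).$$

**Proof:** Put $f(s)=e^s$ for $s\le0$ and $f(s)=1+s$ for $s>0$, and define

$$m_n(x)=Q^n\sum_{\mathbf z:\,S(\mathbf z)>x}P_B(\mathbf z)\,f(S(\mathbf z)).$$

Since $0<f(s)\le e^s$, with equality for $s\le0$, Eq. (2) gives

$$\Pr(x<S_n\le0)\le m_n(x)\le\Pr(S_n>x)\le1.$$

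It therefore suffices to prove $m_n\le Cn^2u_n$. For $n=1$ we have $m_1(x)\le P_A(X>x)\le C\,P_B(X>x)\le Cu_1(x)$.

Let $n\ge2$. The function $f$ is convex, and $\lambda f(s)\le f(\lambda s)$ for $0\le\lambda\le1$. If $s=S(\mathbf z)$, the $n$ numbers $s-X(z_i)$ have average $\frac{n-1}{n}s$. So, by Jensen's inequality,

$$\frac{n-1}{n}f(s)\le f\Big(\frac{n-1}{n}s\Big)\le\frac1n\sum_{i=1}^nf\big(s-X(z_i)\big). \tag{5}$$

Multiply by $Q^nP_B(\mathbf z)$ and sum over the $\mathbf z$ with $S(\mathbf z)>x$. For each $i$, fixing $z_i=a$ and summing over the other $n-1$ labels gives $Q\,P_B(a)\,m_{n-1}(x-X(a))$. Hence, by the induction hypothesis,

$$m_n\le\frac{n}{n-1}\,Tm_{n-1}\le Cn(n-1)\,Tu_{n-1}.$$

Finally, use $m_n\le1$ and Eq. (4):

$$m_n=u_nm_n+(1-u_n)m_n\le u_n+Cn(n-1)u_n\le Cn^2u_n.\qquad\square$$

The factor $n^2$ is harmless, because one tree very rarely beats another by more than $O(\log N)$. Set

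$$b=\max_a|X(a)|,\qquad \ell=\lceil3\log_QN\rceil,\qquad c=2b\ell.$$

Some label has $P_A\le P_B$, so $b\ge\log Q$ and $e^{-c}\le1/N$.

**Theorem 3.** $E[u_N(Y_N+c)]\le N^{-3}$.

**Proof:** Extend the tree to depth $N+\ell$. For each of the $Q^\ell$ nodes $v$ at depth $\ell$, let $Y^v$ be the best score of an $N$-segment path starting at $v$. Then $Y^v-b\ell\le Y_{N+\ell}\le Y_N+b\ell$, so $Y^v\le Y_N+c$. Let $Y'$ be the best score in an independent tree of depth $N$. Since $Y'$ and the $Y^v$ are independent and identically distributed, symmetry gives

$$E[u_N(Y_N+c)]=\Pr(Y'>Y_N+c)\le\Pr\big(Y'>\max_vY^v\big)\le\frac1{Q^\ell+1}\le N^{-3}.\qquad\square$$

We can now prove the main theorem. The chance of losing the road is essentially the chance that its own score is negative.

**Theorem 4.** *Let $\delta_N=\sup_x\Pr(x\le S_N\le x+c)$. Then*

$$\big|R^*-\Pr(S_N\le0)\big|\le\delta_N+C/N. \tag{6}$$

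*Consequently $R^*=\Phi(-K\sqrt N/\sigma)+o(1)$, which tends to $0$, $1/2$ or $1$ according as $K>0$, $K=0$ or $K<0$. In particular, $R^*\to0$ if and only if $K>0$.*

**Proof:** Theorem 1 gives the upper bound:

$$\Pr(S_N\le Y_N)\le\Pr(S_N\le c)+u_N(c)\le\Pr(S_N\le0)+\delta_N+1/N.$$

For the lower bound, condition on $Y_N$, which is independent of $S_N$, and apply Theorems 2 and 3:

$$\begin{aligned}\Pr(S_N\le0)&\le\Pr(S_N\le Y_N+c)+\Pr(Y_N+c<S_N\le0)\\&\le\Pr(S_N<Y_N)+\delta_N+CN^2\,E[u_N(Y_N+c)]\\&\le\Pr(S_N<Y_N)+\delta_N+C/N.\end{aligned}$$

This proves Eq. (6). The rest follows from Eq. (3), which gives $\delta_N\to0$ because $c=O(\log N)$. □

This completes the proof. The Berry–Esseen theorem bounds the left side of Eq. (3) by $O(N^{-1/2})$ (Feller, 1971, Section XVI.5), so the $o(1)$ in Theorem 4 is in fact $O(\log N/\sqrt N)$.

Several ingredients have precedents. The lower bound in Eq. (4) is the one-level form of the capacity bound for percolation on trees (Lyons, 1992; Marchal, 1998). Comparing a nonlinear recursion with an explicit subsolution is standard for the Fisher–KPP equation. The leave-one-out average in Eq. (5) resembles that in the entropy inequalities of Han (1978). It exploits the symmetry among segments for which Devroye and Reed (1995) used cyclic rotations. Theorem 3 is a version of the amplification argument of McDiarmid (1995) and Devroye and Reed (1995), and is close in spirit to Dekking and Host (1991).

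### 3.3. The Best Distractor and the Wrong Reward Function

Information about the best distractor can now be read off from the expected loss.

**Corollary 1.** *The variable $V_N=(Y_N-NK)/\sqrt N$ tends in probability to $-\infty$, $0$ or $+\infty$ according as $K>0$, $K=0$ or $K<0$.*

**Proof:** By Eq. (3), $R^*=E[\Phi(V_N/\sigma)]+o(1)$. Together with Theorem 4, this settles $K\ne0$. If $K=0$, then $\Pr(V_N>\epsilon)\le e^{-\epsilon\sqrt N}$ by Theorem 1. So the positive part of the bounded variable $\Phi(V_N/\sigma)-1/2$ has expectation tending to zero. By Theorem 4 the variable itself has expectation tending to zero. Hence so does its absolute value. □

*The critical reward.* For $\lambda>0$, let $P_\lambda\propto P_A^\lambda P_B^{1-\lambda}$, and let $\gamma_\lambda$ be the mean of $\log(P_A/P_B)$ under $P_\lambda$. Apply Corollary 1 with $P_\lambda$ in place of $P_A$. The order parameter becomes $D(P_\lambda\|P_B)-\log Q$, and

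$$V_N=\lambda\sqrt N\,(r_{B\max}-\gamma_\lambda),$$

where $r_{B\max}$ is the best distractor reward in the original model.

The critical reward $\gamma^*$ of YCWZ is the value of $\gamma_\lambda$ at which $D(P_\lambda\|P_B)=\log Q$. Therefore $\sqrt N(r_{B\max}-\gamma^*)\to0$ in probability, which implies their Theorem 3. If there is no such $\lambda$, every $P_\lambda$ has a negative order parameter. Letting $\lambda\to\infty$ then shows that $r_{B\max}$ tends to the largest possible reward.

*Generic priors.* Suppose that the road is generated by a high-level prior $P_{\Delta G,H}$, but paths are scored with a generic prior $P_{\Delta G,G}$. Assume that both are positive, that the generic score is not constant, and that the Amari condition of YCWZ holds:

$$\sum_tP_{\Delta G,H}(t)\log P_{\Delta G,G}(t)=\sum_tP_{\Delta G,G}(t)\log P_{\Delta G,G}(t).$$

Let $K_G$ be given by Eq. (1) with the generic prior. By the Amari condition, the generic score of a true road segment has mean $K_G$. Its variance $\tau^2$ is positive.

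The distractors do not depend on how the road is generated, so Corollary 1 applies to their generic scores with $K=K_G$. By the central limit theorem, the expected loss is $E[\Phi(V_N/\tau)]+o(1)$. It tends to $0$, $1/2$ or $1$ according as $K_G>0$, $K_G=0$ or $K_G<0$. High-level knowledge thus turns unreliable detection into reliable detection exactly when $K_G\le0<K_H$, where $K_H$ is the order parameter of the true model.

## 4. Non-Factorizable Models

For Gibbs distributions YCWZ make a weaker claim, about the *expected number* of distractors which beat the mean reward of the road. They derive it from the large deviation theory of lattice systems. We prove it by splicing two samples together.

Let $\mathbf z$ assign one of $J$ values to each of the $N$ sites of a cube in $\mathbb Z^\nu$, with free or periodic boundary. Curves have $\nu=1$ and textures have $\nu=2$. Let $P_A$ and $P_B$ have the Minimax Entropy form $P(\mathbf z)\propto e^{-N\vec\beta\cdot\vec h(\mathbf z)}$ (Zhu et al., 1997). Here $N\vec h$ counts the responses of a fixed finite set of filters with bounded windows, and the potentials $\vec\beta$ are finite and independent of $N$. Write

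$$L=\log(P_A/P_B),\qquad D=E_A[L]=D(P_A\|P_B).$$

There are constants $\kappa,\eta>0$, independent of $N$, with the following properties.

(i) A change at one site alters $\log P_A$ and $L$ by at most $\kappa$. The alteration of $L$ is determined by the new value and by the old values at no more than $\kappa$ sites, including the changed one. It belongs to a fixed finite set, so it is either zero or at least $\eta$ in modulus.

(ii) Order the sites lexicographically. Exchanging the first $j$ values of $\mathbf z$ and $\mathbf z'$ multiplies $P_A(\mathbf z)P_A(\mathbf z')$ by at least $e^{-\kappa N^{1-1/\nu}}$. Indeed, only windows which straddle the cut affect this product, and there are $O(N^{1-1/\nu})$ of them.

The use of such exchanges follows the canonical path method of Jerrum and Sinclair (1989); see Martinelli (1999) for its application to lattice systems.

**Theorem 5.** *There is an $\epsilon>0$, independent of $N$, such that whenever $P_A\ne P_B$,*

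$$\epsilon N^{-3}e^{-\kappa N^{1-1/\nu}}e^{-D}\le P_B(L>D)\le P_B(L\ge D)\le e^{-D}.$$

*Hence, if $D/N\to d$, the expected number among $Q^N$ samples from $P_B$ with $L>D$ is $e^{-N(d-\log Q)+o(N)}$.*

**Proof:** The identity $P_B=e^{-L}P_A$ gives the upper bound. It also gives $P_B(L>D)\ge e^{-D-\kappa}p$, where $p=P_A(D<L\le D+\kappa)$. We bound $p$ from below.

Take any pair with $L(\mathbf z)\le D<L(\mathbf z')$, and exchange their values one site at a time. By (i), after some number $j\in\{1,\dots,N\}$ of exchanges the first member satisfies $D<L\le D+\kappa$. For fixed $j$ the exchange is a bijection on pairs. So, by (ii),

$$P_A(L\le D)\,P_A(L>D)\le Ne^{\kappa N^{1-1/\nu}}p.$$

Under $P_A$, the variable $L-D$ has mean zero and modulus at most $\kappa N$. Each factor on the left is therefore at least $E_A|L-D|/(2\kappa N)$. It remains to bound $E_A|L-D|$ below by a constant.

Since $L$ is not constant, some one-site change $\mathbf z\mapsto\tilde{\mathbf z}$ alters it. By (i), this change alters $L$ by at least $\eta$ throughout a set $G$ defined by prescribing at most $\kappa$ values, including the one changed. The change is injective on $G$, and $P_A(\mathbf z)\le e^\kappa P_A(\tilde{\mathbf z})$. Thus

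$$\eta P_A(G)\le\sum_{\mathbf z\in G}P_A(\mathbf z)\big(|L(\mathbf z)-D|+|L(\tilde{\mathbf z})-D|\big)\le(1+e^\kappa)\,E_A|L-D|.$$

Overwriting the prescribed sites maps every configuration into $G$. This map is at most $J^\kappa$-to-one and reduces probabilities by a factor of at most $e^{\kappa^2}$. Hence $P_A(G)\ge J^{-\kappa}e^{-\kappa^2}$, as required. The final assertion is linearity of expectation. □

The bounds hold at finite $N$, and no ergodicity assumption is needed.

## 5. Summary and Conclusions

The phase transition in road tracking follows from one comparison between the tree and the road. Jensen's inequality shows that a weighted count of distractors obeys nearly the same recursion as the tail of the best distractor. Symmetry among subtrees then reduces the expected loss to the probability that a single random walk, with drift $K$, ends below zero. This gives the threshold, the value $1/2$ at the critical point, and the threshold for generic priors.

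For non-factorizable models, splicing two samples replaces large deviation theory. As in YCWZ, that result concerns the expected number of distractors. It does not determine the expected loss on an image lattice, where paths can separate and rejoin.

## Appendix A: Zero Probabilities and Constant Rewards

We now drop the assumptions that $P_A$ and $P_B$ are positive and distinct, and we break ties uniformly at random. We show that "$R^*\to0$ if and only if $K>0$" remains true except when $K=\sigma=0$, where it can fail.

If some label has $P_B(a)=0<P_A(a)$, then $K=\infty$. The road contains such a label with probability tending to one, and no distractor does. Hence $R^*\to0$.

Otherwise, set $X(a)=-\infty$ when $P_A(a)=0$. Restrict the sums and maxima defining $T$, $m_n$, $b$ and $C$ to the remaining labels. Theorems 1 and 2 hold with the same proofs, and Theorem 2 extends to $x=-\infty$ by taking a limit. If $K>0$, then

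$$R^*\le\Pr(S_N\le NK/2)+e^{-NK/2}\to0.$$

Suppose that $K\le0$ and $(K,\sigma)\ne(0,0)$. Let $Z_\ell$ count the paths of length $\ell$ with finite score. This is a Galton–Watson process with bounded offspring and mean $\mu=E_A[e^{-X}]$. By Jensen's inequality $\mu\ge e^{-K}$, strictly if $\sigma>0$, so $\mu>1$. The standard variance formula

$$\operatorname{Var}Z_\ell=\operatorname{Var}(Z_1)\,\mu^{\ell-1}\frac{\mu^\ell-1}{\mu-1}$$

and the Paley–Zygmund inequality give $\Pr(Z_\ell\ge\mu^\ell/2)\ge\mu^{2\ell}/(4E[Z_\ell^2])\ge\epsilon$, for some $\epsilon>0$ and all $\ell$.

If $\sigma=0$, every distractor of finite score ties with the road, so $R^*\ge\epsilon/2$.

If $\sigma>0$, take $\ell=\lceil\log_\mu(2N^3)\rceil$, $c=2b\ell$ and $G=\{Z_\ell\ge N^3\}$. Each node $v$ counted by $Z_\ell$ still satisfies $Y^v\le Y_N+c$. Conditioning on the first $\ell$ levels and using only these nodes, the proof of Theorem 3 gives $E[1_G\,u_N(Y_N+c)]\le N^{-3}$. The lower bound in Theorem 4, restricted to $G$, becomes

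$$\Pr(G)\Pr(S_N\le0)\le R^*+\delta_N+C/N.$$

Hence $\liminf R^*\ge\epsilon/2$.

Finally, take $Q=2$, a uniform prior, $P_{\rm on}=(1,0)$ and $P_{\rm off}=(1/2,1/2)$. Then $K=\sigma=0$, and $Z_\ell$ is a critical branching process, which dies out almost surely. So $R^*\to0$ although $K=0$. The exceptional case must therefore be excluded from the theorem.
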